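# Fairness Depth and the Domain Complexity of Planning for Temporally Extended Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner in a nondeterministic domain may assume that the environment is random (stochastic fairness), or only that repeating an action in a state yields each of its effects again and again (state-action fairness). For LTL/LTLf goals and compactly represented domains, Aminof, De Giacomo and Rubin placed the domain complexity of state-action fair planning between EXPTIME and NEXPTIME. We close this gap and study how the complexity depends on the goal. The *depth* of an ω-regular goal is the least $k$ such that fairness with respect to the last $k$ steps makes the same domains solvable as stochastic fairness does, and is infinite if no such $k$ exists. We prove that depth is computable, that planning for a fixed goal of depth 1 is in EXPTIME, and that planning for *every* fixed goal of depth at least 6 is NEXPTIME-complete. Stutter-invariant goals, which include all next-free LTL and LTLf formulas, have depth 1 or ∞, so they obey a decidable dichotomy. We do not classify the goals of depth 2 to 5, but we show that one of them is in EXPTIME.

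## 1 Introduction

When actions have several possible effects, there is often no policy that succeeds however the effects are chosen. Planners therefore assume that the environment is fair, usually in one of two senses.

**Random environments.** Under *stochastic fairness*, every effect has a positive probability and the goal must hold with probability one. For reachability goals this is strong-cyclic planning (Cimatti et al. 2003). For a temporally extended goal, one solves a Markov decision process (MDP), namely the product of the domain with an automaton for the goal. When the goal is fixed, this takes time exponential in the compact description of the domain.

**Fair adversaries.** Under *state-action fairness*, an adversary chooses the effects. Its only obligation is that a state-action pair used infinitely often shows each of its effects infinitely often. Aminof, De Giacomo and Rubin (2020) showed that this gives a different problem for temporally extended goals. Their main theorem bounds its combined complexity by 2EXPTIME and its domain complexity by NEXPTIME. They matched the first bound. For the second they had only EXPTIME-hardness, and left the gap open.

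**For which goals is a fair adversary harder than a random environment?** One hard goal would close the gap, but it would say nothing about other goals. We therefore treat each fixed goal as a separate problem. Our tool is *$k$-step fairness*, which requires every effect to recur after every recurring sequence of $k$ steps. The case $k=1$ is state-action fairness. The *depth* $d(G)$ of a goal $G$ is the least $k$ for which $k$-step fairness and stochastic fairness make the same domains solvable, or ∞ if there is none.

**Outline of the paper and contributions.** Our main result is the following.

**Theorem 1.** *Let $G$ be an ω-regular goal, for instance an LTL/LTLf formula. Consider state-action fair planning for the fixed goal $G$ on compactly represented domains.*

- *(a) $d(G)$ is computable from a formula or automaton for $G$.*
- *(b) If $d(G)=1$, the problem is in EXPTIME. It is EXPTIME-complete unless membership in $G$ is decided by a prefix of bounded length.*
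- *(c) If $6\le d(G)\le\infty$, the problem is NEXPTIME-complete.*
- *(d) If $G$ is stutter-invariant, then $d(G)$ is $1$ or $\infty$.*

*On explicitly represented domains, the problem is in P in case (b) and NP-complete in case (c).*

Thus, for a next-free goal, either state-action fairness makes no difference to solvability on any domain, or planning is NEXPTIME-complete. An algorithm tells which case holds. For example, $\Box(p\supset\Diamond q)$ and $\Diamond r$ both have depth 1, while their conjunction is NEXPTIME-complete.

Section 2 fixes definitions. Section 3 proves a normal form: if $k$-step and stochastic fairness differ for a goal, then they differ on a domain in which the adversary controls just one binary choice. Section 4 uses this to compute the depth. It also gives a goal of depth 2 that is in EXPTIME, so the stated dichotomy for next-free goals does not carry over to all of LTL unless EXPTIME = NEXPTIME. Section 5 turns the binary choice into a hardness proof.

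## 2 Fair Planning Problems

**Domains and goals.** We use the model of Aminof et al. A domain $D$ has finitely many states (assignments to fluents), finitely many actions (assignments to action variables), an initial state, and a transition relation. The successors of a state-action *pair* $(s,a)$ are its *effects*. The action is *applicable* if the pair has an effect, and every state has an applicable action. In the *compact* representation, a Boolean circuit gives the transition relation. In the *explicit* representation, the transitions are listed.

A goal mentions a fixed finite set $AP$ of fluents and action variables. Put $\Sigma=2^{AP}$. The *letter* of a pair is its restriction to $AP$. Domains may have any number of other variables, so we describe them as labelled graphs.

A *segment* is a nonempty finite sequence of pairs in which each state is an effect of the preceding pair. A *trace* is an infinite such sequence from the initial state. We read segments and traces as words over $\Sigma$. A policy maps histories to applicable actions.

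A goal is an ω-regular set $G\subseteq\Sigma^\omega$. An LTLf formula denotes the infinite words that have a prefix satisfying it. A goal is *stutter-invariant* if repeating each letter any finite positive number of times does not affect membership. Next-free formulas define such goals (see Peled and Wilke 1997).

**Fairness and depth.** A trace is *$k$-step fair* if every segment of $k$ pairs that occurs infinitely often is followed infinitely often by each effect of its last pair. "Fair" alone means 1-step fair.

A domain is *$k$-solvable* if, under some policy, all $k$-step fair traces are in $G$. It is *stochastically solvable* if, under some policy, the trace is in $G$ almost surely when effects are drawn at random. A $(k+1)$-step fair trace is $k$-step fair, and random traces are almost surely $k$-step fair. Hence
$$k\text{-solvable}\ \Rightarrow\ (k+1)\text{-solvable}\ \Rightarrow\ \text{stochastically solvable}.$$
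So $d(G)>k$ iff some domain is stochastically solvable but not $k$-solvable.

**Automata and games.** Fix a deterministic Rabin automaton $A$ for $G$, with state set $Q$ and transition function $\delta$. We use two known results.

**Fact 1** (Courcoubetis and Yannakakis 1995; de Alfaro 1997; Chatterjee, de Alfaro and Henzinger 2005). *In a finite MDP with a Rabin objective, the existence of an almost surely winning policy depends only on the supports of the distributions, and is decidable in polynomial time. If such a policy exists, even a randomised one with memory, then a deterministic memoryless one exists.*

**Fact 2** (Büchi and Landweber 1969; Emerson 1985; Emerson and Jutla 1988). *In a finite game where the agent has a Rabin objective, either the agent has a memoryless winning strategy or the opponent has a finite-state one. Deciding whether the agent wins is in NP.*

A policy is *positional* if it depends only on the current state and the current state of $A$. Such a policy defines a finite graph on vertices $(s,q)$. It wins almost surely iff every reachable bottom strongly connected component (BSCC) of this graph is *accepting*, meaning that the automaton states occurring in it satisfy the Rabin condition. If the vertices that recur on a path from the initial vertex are closed under successors, then they form a reachable BSCC.

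As Aminof et al. observed, "unfair or in $G$" is a Rabin objective on the product of $D$ and $A$. By Fact 2, a 1-solvable domain therefore has a positional solution. Also, for fixed $G$, 1-solvability is in NP for explicit domains and in NEXPTIME for compact ones. By Fact 1, stochastic solvability is in P and EXPTIME respectively. This gives all the upper bounds in Theorem 1.

**Equivalent words.** For $w,w'\in\Sigma^+$, write $w\approx w'$ if they have the same first letter and, from each state of $A$, they lead to the same state and pass through the same set of states. This is a congruence with finitely many classes, all regular. Every word has a power $\gamma$ with $\gamma\gamma\approx\gamma$.

Two infinite words are equivalent if they have the same first letter and are accepted from the same states of $A$. These classes are effectively ω-regular, so each has a computable ultimately periodic representative.

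## 3 Where $k$-step Fairness $\not\equiv$ Stochastic Fairness

In this section we show that every difference between the two notions can be located at a single binary choice.

**Macro-domains.** A *macro-domain* has finitely many *nodes*, one of them initial. Each node has a nonempty finite set of *moves*. A move is a nonempty finite set of *outcomes* $(w,n)$, where $w\in\Sigma^+$ and $n$ is a node. The agent picks a move, an outcome is drawn at random, $w$ is emitted, and play continues at $n$.

We require that the words of one move begin with the same letter, and that the first letters at one node agree on the fluents. A macro-domain then *expands* to a domain: nodes become states, moves become actions, and each outcome becomes a deterministic chain spelling its word. The macro-domain is *winning* if this domain is stochastically solvable. We also allow an ultimately periodic word $xy^\omega$ as an outcome. It stands for $(x,m)$, where $m$ is a fresh node whose only move is $\{(y,m)\}$.

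For a move $\alpha$, write $w\alpha=\{(ww',n):(w',n)\in\alpha\}$. *Derived* moves are defined inductively. Every move is derived. If $\alpha$ is derived at $n$, $(w,m)\in\alpha$, and $\alpha'$ is derived at $m$, then $\alpha\cup w\alpha'$ is derived at $n$. The agent can execute this move by tossing a coin after the outcome $(w,m)$ to decide whether to go on with $\alpha'$.

**Lemma 1.** *Let $R$ relate nodes of $\Gamma$ to nodes of $\Gamma'$, including the initial nodes. Suppose that whenever $n\,R\,n'$, every move $\alpha$ at $n$ is matched by a derived move $\alpha'$ at $n'$, in the sense that each outcome of either move has a counterpart in the other with an equivalent word and a related target. If $\Gamma$ is winning, so is $\Gamma'$.*

*Proof.* In $\Gamma'$ the agent remembers a related node of $\Gamma$ and follows a positional winning policy of $\Gamma$. It plays $\alpha'$ in place of $\alpha$, and then picks a counterpart of the observed outcome at random. This gives a finite Markov chain on triples $(n,n',q)$. Projection to $(n,q)$ maps the edges leaving a triple onto the edges leaving its image, and preserves the automaton states passed. So every reachable BSCC projects onto a reachable BSCC of the winning policy, and is accepting. ∎

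**Switches.** A *switch* $S$ is given like a macro-domain, with the following additions.

- Its nodes are divided into layers 1 and 2. The initial node is in layer 1, and each layer $b$ has a distinguished node $e_b$.
- It has a word $z\in\Sigma^+$, called its *corridor*.
- Each outcome either has its target in the same layer or is *special*, written $(x,\star)$ with $x\in\Sigma^+$.

A switch defines two macro-domains. In $S^{\rm rnd}$, a special outcome becomes the two outcomes $(xz,e_1)$ and $(xz,e_2)$. In $S^{\rm alt}$, a special outcome in layer $b$ becomes $(xz,e_{3-b})$. So the exit from the corridor is random in the first, and alternates in the second. The switch *separates* if $S^{\rm rnd}$ is winning and $S^{\rm alt}$ is not.

**Theorem 2.** *For every ω-regular goal $G$ and every $k\ge1$, we have $d(G)>k$ iff some separating switch has a corridor of length $k$.*

*Proof of "if".* Expand $S$, letting all special outcomes share one chain for $z$ whose last pair has effects $e_1$ and $e_2$. With random effects this domain behaves as $S^{\rm rnd}$, so it is stochastically solvable.

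Now let the environment alternate at that last pair and play randomly elsewhere. The only segment of $k$ pairs that ends in that pair is the corridor itself. So the trace is almost surely $k$-step fair, under every policy. If the domain were $k$-solvable, $S^{\rm alt}$ would therefore be winning.

*Proof of "only if".* Take a domain that is stochastically solvable but not $k$-solvable, and let its states also record the previous $k-1$ pairs. The resulting domain $D$ is stochastically solvable but not 1-solvable. Moreover, segments of length at least $k$ that end in the same pair end in the same $k$ letters. Fix a positional policy $f$ that wins almost surely on $D$.

The idea is to start from a winning strategy of the adversary and add moves, one at a time, until the agent wins. The decisive move will yield the switch.

*Step 1: the starting point.* By Fact 2, the environment has a finite-state strategy against which every trace is fair and outside $G$. Let $N$ be the set of reachable combinations of a state and a memory value of this strategy. Write $\bar n$ for the state of $n\in N$, and $n\cdot a$ for the successor chosen by the strategy after action $a$.

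The macro-domain $\Gamma_0$ has node set $N$. For each action $a$ applicable in $\bar n$, it has the *basic* move $\{((\bar n,a),\,n\cdot a)\}$ at $n$. It is not winning.

All later macro-domains have the same nodes. In each outcome $(\rho,n')$ at $n$, the word $\rho$ will be a segment starting in $\bar n$, and $\bar n'$ will be an effect of its last pair $(s,a)$. Call $(s,a,\bar n')$ the *last transition* of the outcome.

An *end component* is a nonempty set of moves such that every target of their outcomes has a move in the set, and the resulting graph is strongly connected. We maintain two invariants.

- **(I1)** If $(s,a,s')$ is the last transition of an outcome in an end component, then so is $(s,a,s'')$ for every effect $s''$ of $(s,a)$.
- **(I2)** Each $(n,q)\in N\times Q$ has a set of *enabled* moves at $n$, which includes the basic move for $f(\bar n,q)$. All their outcomes follow $f$ from $(\bar n,q)$.

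Initially only those basic moves are enabled. Invariant (I1) holds in $\Gamma_0$ because the agent can reach an end component and then use exactly its moves infinitely often, and the resulting trace is fair.

Let $\Xi$ be the graph on $N\times Q$ with an edge from $(n,q)$ to $(n',\delta(q,\rho))$ for each outcome $(\rho,n')$ of a move enabled at $(n,q)$. For a walk $u$ in $\Xi$ that takes outcomes with words $\rho_1,\dots,\rho_j$ from moves $\alpha_1,\dots,\alpha_j$, define the derived move
$$\mathrm{try}(u)=\alpha_1\cup\rho_1\alpha_2\cup\dots\cup\rho_1\cdots\rho_{j-1}\alpha_j .$$
We also write $u$ for the segment $\rho_1\cdots\rho_j$.

*Step 2: adding a move.* A *defect* consists of a BSCC $X$ of $\Xi$, a vertex $(n,q)\in X$, and an effect $s'$ of $(\bar n,a)$, where $a=f(\bar n,q)$, with the following property. If the basic edge from $(n,q)$ leads to $(n_1,q_1)$, then $X$ has no vertex $(n',q_1)$ with $\bar n'=s'$.

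Suppose there is a defect. The moves enabled in $X$ form an end component. By (I1), some edge of $X$ has last transition $(\bar n,a,s')$. Let it end in $(n_2,q_2)$. Then $(n_2,q_1)\notin X$.

Choose two walks in $X$, each spelling more than $k$ letters:

- $u$ from $(n_1,q_1)$ to $(n_2,q_2)$, ending with that edge;
- $u'$ from $(n_2,q_2)$ to $(n_1,q_1)$, ending with the basic edge from $(n,q)$.

Put $\gamma=uu'$. After replacing $u'$ by a suitable $u'(uu')^j$, we have $\gamma\gamma\approx\gamma$. Add at $n_1$ the move
$$\beta=\mathrm{try}(\gamma\gamma)\cup\{(\gamma u,n_1),\ (\gamma\gamma,n_2)\},$$
and enable it at $(n_1,q_1)$. The last two outcomes are legal because $u$ and $u'$ both end in the pair $(\bar n,a)$. Invariant (I2) is preserved because all the words of $\beta$ are spelled by walks of $\Xi$ from $(n_1,q_1)$.

For (I1), take an end component containing $\beta$, and replace $\beta$ by the moves used along $\gamma$. Every node on $\gamma$, and every target of one of these moves, is a target of $\beta$. Every edge of $\beta$ is replaced by a walk with the same endpoints, since $n_1$ and $n_2$ lie on $\gamma$. We thus get an end component of the previous macro-domain. It has the same last transitions, because those of $(\gamma u,n_1)$ and $(\gamma\gamma,n_2)$ are those of the final edges of $u'$ and $u$, respectively. So (I1) is preserved.

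The outcome $(\gamma\gamma,n_2)$ gives an edge from $(n_1,q_1)$ to $(n_2,q_1)$. There was no such edge before, as $X$ was closed. The vertex set of $\Xi$ is fixed, so after finitely many additions no defect remains.

*Step 3: without defects the agent wins.* Let the agent pick an enabled move at random at each vertex. By (I2), the emitted trace follows $f$. Almost surely the play enters a BSCC $X$ of $\Xi$ and visits all its vertices infinitely often. As there is no defect, the set $\{(\bar n,q):(n,q)\in X\}$ is closed under successors in the graph of $f$. The trace eventually stays in this set and visits all of it infinitely often. So it is a reachable BSCC of $f$, and the trace is in $G$.

Consequently, at some stage a macro-domain $\Gamma$ that is not winning becomes winning when a move $\beta$ is added. Keep the notation of Step 2 for this stage.

*Step 4: the switch.* Since $u$ and $u'$ end in the same pair, we can write them as words $u=xz$ and $u'=x'z$, with $|z|=k$ and $x,x'$ nonempty. Let $S$ have corridor $z$ and two copies of $\Gamma$ as layers. Its initial node is that of layer 1, and $e_1=(n_1,1)$, $e_2=(n_2,2)$. Add two moves:
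$$U_\star=\mathrm{try}(u)\cup\{(x,\star)\}\ \text{ at } e_1,\qquad U'_\star=\mathrm{try}(u')\cup\{(x',\star)\}\ \text{ at } e_2 .$$
Here the non-special outcomes stay in their layer. Relate each node of $\Gamma$ to its two copies.

In $S^{\rm alt}$, once layers are forgotten, the two new moves are $\mathrm{try}(u)$ and $\mathrm{try}(u')$. These are derived in $\Gamma$. By Lemma 1, $S^{\rm alt}$ is not winning.

In $S^{\rm rnd}$, once layers are forgotten, the two new moves are $\mathrm{try}(u)\cup\{(u,n_1)\}$ and $\mathrm{try}(u')\cup\{(u',n_2)\}$. Let $U$ and $U'$ denote $\mathrm{try}(u)$ and $\mathrm{try}(u')$ played within the current layer. We match $\beta$ at both copies of $n_1$.

- At $(n_1,1)$, chain $U,U',U_\star,U'_\star$, going on after the outcomes $(u,(n_2,1))$, $(u',e_1)$ and $(u,e_2)$. With layers forgotten, this derived move is $\beta$.
- At $(n_1,2)$, chain $U,U'_\star,U_\star,U'_\star$, going on after $(u,e_2)$, $(u',e_1)$ and $(u,e_2)$. With layers forgotten, this derived move is $\beta\cup\{(\gamma,n_2)\}$. The extra outcome is a counterpart of $(\gamma\gamma,n_2)$, because $\gamma\approx\gamma\gamma$.

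Every other move of $\Gamma$ is matched by its copies. By Lemma 1, $S^{\rm rnd}$ is winning. So $S$ separates. ∎

## 4 Algorithms for Depth and for Planning

Let $Z(G)$ be the set of corridors of separating switches. By Theorem 2, $d(G)$ is 1 if $Z(G)$ is empty, is ∞ if $Z(G)$ is infinite, and otherwise exceeds the length of its longest word by one. So the next theorem proves Theorem 1(a).

**Theorem 3.** *For every ω-regular goal $G$, the language $Z(G)$ is regular, and an automaton for it can be computed.*

*Proof.* By Lemma 1, $Z(G)$ is a union of $\approx$-classes. It therefore suffices to decide whether a given $z$ is in $Z(G)$. We show that only a computable finite set of switches needs to be tested. Each test is effective by Fact 1.

Fix a representative for each class of finite words, and an ultimately periodic one for each class of infinite words. Let $S$ be a separating switch with corridor $z$ and initial node $e_0$. Let $g$ be a positional winning policy of $S^{\rm rnd}$.

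For $i\in\{0,1,2\}$ and $q\in Q$, let $P_{i,q}$ be the following procedure: start at $e_i$, run $g$ as if $A$ were in state $q$, and stop just before the next corridor. It emits a random finite word, or an infinite word if no special outcome ever occurs. It behaves identically in $S^{\rm rnd}$ and $S^{\rm alt}$.

Define a move $\mu_{i,q}$ with one outcome for each class that $P_{i,q}$ emits with positive probability. For a finite class with representative $x$, the outcome is $(x,\star)$. For an infinite class, it is the representative. Let $T$ be the switch with corridor $z$ and three main nodes $e_0,e_1,e_2$, where $e_0$ is initial and $e_i$ has the moves $\mu_{i,q}$ for $q\in Q$. The first-letter requirements hold because equivalent words have the same first letter. Only finitely many switches have this form.

Give each outcome of $\mu_{i,q}$ the probability of its class, and let the two exits be equally likely in $S^{\rm rnd}$ and $T^{\rm rnd}$. Playing $\mu_{i,q}$ in $T$ and running $P_{i,q}$ in $S$ then give the same distribution of classes. Membership in $G$ depends only on the sequence of classes. Hence $T^{\rm rnd}$ is winning: play $\mu_{i,q}$ with $q$ the true state of $A$, which reproduces $g$. Likewise, a winning policy of $T^{\rm alt}$ could be carried out in $S^{\rm alt}$, so there is none. Thus $T$ separates. ∎

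*Proof of Theorem 1(d).* Repeating the last letter of a corridor changes all emitted words only by stuttering. So if $G$ is stutter-invariant, $Z(G)$ is empty or infinite. ∎

**Examples.** The following test is often enough to bound the depth.

**Lemma 2.** *Suppose that on each word outside $G$, from some point on, the state of $A$ is a function of the last $k$ letters read. Then $d(G)\le k$.*

*Proof.* Let $f$ be a positional policy that wins almost surely, and suppose that a $k$-step fair $f$-trace is outside $G$. Let $(s,q)$ recur on it, and let $q'$ be the next state of $A$. Some segment $\sigma$ of $k$ pairs infinitely often ends at such a visit. After every late occurrence of $\sigma$, the automaton is in $q'$. By fairness, $(s',q')$ recurs for every effect $s'$ of $(s,f(s,q))$. So the recurring vertices form a reachable BSCC. It is accepting, which is a contradiction. ∎

Below, $p,q,r$ are fluents, and as letters they denote singletons.

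**Example 1.** The goals $\Box(p\supset\Diamond q)$ and $\Diamond r$ have depth 1. Indeed, on a rejected word their usual two-state automata are eventually constant.

Their conjunction has infinite depth. Take the corridor $\emptyset^k$. Let $e_1$ be initial, with the single move $\{(p,\star)\}$. Give $e_2$ the moves $\{(\emptyset q,\star)\}$ and $\{\emptyset r\emptyset^\omega\}$. Under alternation, a request $p$ is pending at every visit to $e_2$. The agent must then either never emit $r$ or leave a request unanswered. With random exits, it uses the first move until it visits $e_2$ twice in a row, and then uses the second.

**Example 2.** For $n\ge2$, the goal $\theta_n=\Diamond(p\wedge\bigcirc p\wedge\dots\wedge\bigcirc^np)$ has depth exactly $n$. Lemma 2, applied to the automaton that counts consecutive $p$'s, gives $d(\theta_n)\le n$. For the converse, take the corridor $p^{n-1}$, the move $\{(p\emptyset p,\star)\}$ at the initial node $e_1$, and the move $\{(\emptyset,\star)\}$ at $e_2$. Alternation never gives more than $n$ consecutive $p$'s. Two consecutive visits to $e_1$ give $n+1$.

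**An easy goal of depth two.** Outside the stutter-invariant case, a difference between the two fairness notions need not raise the complexity.

**Proposition 1.** *State-action fair planning for $\theta_2$ is in P for explicit domains and in EXPTIME for compact ones.*

*Proof.* Call three consecutive states a *hit* if all satisfy $p$. Build an MDP on states $(t,s)$, where $s$ is the current state and $t$ is the previous one (initially a dummy violating $p$). Action $a$ leads to $(s,s')$ for each effect $s'$ of $(s,a)$ such that $t,s,s'$ is not a hit. If there is no such effect, it leads to a sink. The objective is to reach the sink or to produce an unfair trace of $D$. This is a Rabin objective, so by Fact 1 it suffices to show that it can be met almost surely iff $D$ is 1-solvable.

A solution for $D$ meets the objective on every path, since all its hit-free traces are unfair. Conversely, use a memoryless almost surely winning policy of the MDP in $D$, and suppose it has a fair hit-free trace. If $(t,s)$ recurs with action $a$, then fairness makes $(s,s')$ recur for every effect $s'$ of $(s,a)$. So the recurring states form a reachable BSCC that avoids the sink. A random path in it almost surely uses the same recurring pairs as our trace and all of its recurring transitions. It is therefore fair, which is a contradiction. ∎

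## 5 Lower Bounds for State-action Fair Planning

We first complete Theorem 1(b).

**Proposition 2.** *If membership in the ω-regular goal $G$ is not decided by a prefix of bounded length, then state-action fair planning for $G$ is EXPTIME-hard on compact domains.*

*Proof.* Some word of length $|Q|$ has both an accepted and a rejected continuation. The run on it repeats a state. So there are a word $x$, a nonempty word $y$, and ultimately periodic words $w_+,w_-$ with $xy^jw_+\in G$ and $xy^jw_-\notin G$ for all $j$.

Take an alternating polynomial-space machine that halts on all branches. Such machines capture EXPTIME (Chandra, Kozen and Stockmeyer 1981). The domain emits $x$ and then simulates one machine step per copy of $y$, with existential choices as actions and universal choices as effects. When the machine halts, the domain emits $w_+$ or $w_-$ according to the verdict. Every trace is eventually deterministic, hence fair. So the domain is 1-solvable iff the machine accepts. ∎

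The remaining part of Theorem 1 is the following.

**Theorem 4.** *If $G$ is ω-regular and $d(G)\ge6$, then state-action fair planning for $G$ is NP-hard on explicit domains and NEXPTIME-hard on compact ones.*

By Theorem 2, fix a separating switch $S$ with corridor $z=z_1\cdots z_5$. We reduce from hypergraph 2-colouring: given a hypergraph $H$ with at least one edge, can its vertices be split into $V_0$ and $V_1$ so that every edge meets both? Intuitively, a colouring will let the agent make the exits from the corridor behave as in $S^{\rm rnd}$. Without one, a fair adversary will be able to alternate.

**The reduction.** The domain $D_H$ is the expansion of $S$ with two changes. First, each move gives one action for every $q\in Q$, called its *$q$-copy*. All copies have the same effects. Second, a special outcome $(x,\star)$ gives one effect for every $r\in Q$, which leads through a chain spelling $x$ to a state $\mathsf{hub}_r$.

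From $\mathsf{hub}_r$, the corridor is spelled by *gadget $r$*, shown below. Here $E$ ranges over the edges of $H$ and $y$ over its vertices. The states $\mathsf{skip}$ and $\mathsf{pub}$ are shared by all gadgets.

| Letter | State | Actions and effects |
|---|---|---|
| $z_1$ | $\mathsf{hub}_r$ | one action, with an effect $\mathsf{edge}_{r,E}$ for every $E$ |
| $z_2$ | $\mathsf{edge}_{r,E}$ | one action for each $y\in E$, with sole effect $\mathsf{vert}_{r,y}$ |
| $z_3$ | $\mathsf{vert}_{r,y}$ | one action, with effects $\mathsf{ask}_r$ and $\mathsf{skip}$ |
| $z_4$ | $\mathsf{ask}_r$ | two actions, with sole effects $\mathsf{priv}_r$ and $\mathsf{pub}$ respectively |
| $z_4$ | $\mathsf{skip}$ | one action, with sole effect $\mathsf{pub}$ |
| $z_5$ | $\mathsf{priv}_r$, $\mathsf{pub}$ | one action each, with effects $e_1$ and $e_2$ |

The *mode* of a passage through a gadget is the state of $A$ on entering the hub. Every passage spells $z$, so the mode determines the state of $A$ throughout the passage.

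**Lemma 3.** *If $H$ is 2-colourable, then $D_H$ is 1-solvable.*

*Proof.* Let $V_0,V_1$ be a colouring, and let $g$ be a positional winning policy of $S^{\rm rnd}$. At node $n$, with $A$ in state $q$, the agent plays the $q$-copy of $g(n,q)$. In gadget $r$ and mode $r$, it picks a vertex in $V_1$ and, if asked, goes to $\mathsf{priv}_r$. In gadget $r$ and any other mode, it picks a vertex in $V_0$ and, if asked, goes to $\mathsf{pub}$.

Consider a fair trace of this policy, and let $(n,q)$ recur. A $q$-copy is played only when $A$ is in state $q$. So each of its effects is taken infinitely often from $(n,q)$. In particular, every non-special outcome of $g(n,q)$ recurs from $(n,q)$.

Now let $(x,\star)\in g(n,q)$ and put $r=\delta(q,x)$. Then $\mathsf{hub}_r$ is entered infinitely often in mode $r$. Hence some $\mathsf{vert}_{r,y}$ with $y\in V_1$ recurs. That state is visited only in mode $r$, so by fairness $\mathsf{ask}_r$ recurs in mode $r$. Therefore $\mathsf{priv}_r$ recurs. It too is visited only in mode $r$, so by fairness both $(e_1,\delta(r,z))$ and $(e_2,\delta(r,z))$ recur.

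The trace thus describes a play of $g$ in $S^{\rm rnd}$ whose recurring vertices form a reachable BSCC. At each of these vertices, the word of every outcome is read infinitely often. This BSCC is accepting, so the trace is in $G$. ∎

**Lemma 4.** *If $H$ is not 2-colourable, then $D_H$ is not 1-solvable.*

*Proof.* By Fact 2, it suffices to defeat an arbitrary positional policy $f$. Forgetting which copy of a move it plays, we get a positional policy for $S^{\rm alt}$. This policy is not winning, so its graph has a reachable BSCC $X$ that is not accepting.

Call $(q,b)$ an *entry* if some edge of $X$ comes from a special outcome in layer $b$ and starts the corridor in mode $q$. In $S^{\rm alt}$ these edges are exactly the ones that change layer. So if there are any entries, both values of $b$ occur among them.

A *route* for an entry $(q,b)$ is a path through a gadget that follows $f$ in mode $q$ and exits to $e_{3-b}$. Suppose there are entries, and fix $r$. We select at least one route through gadget $r$ for each entry, in such a way that

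> (∗) every pair on a selected route has each of its effects taken on some selected route.

*Case 1: in the mode of every entry, $f$ goes from $\mathsf{ask}_r$ to $\mathsf{priv}_r$.* Select all routes of all entries. All effects at the hub and at the visited $\mathsf{vert}$ states are taken. Both $\mathsf{priv}_r$ and $\mathsf{pub}$ are reached from every entry, so each is left by both exits. The other pairs are deterministic. Thus (∗) holds.

*Case 2: for some entry $(q^*,b^*)$, $f$ goes from $\mathsf{ask}_r$ to $\mathsf{pub}$ in mode $q^*$.* For a mode $q$, let $T_q$ be the set of vertices that $f$ picks in mode $q$ at the states $\mathsf{edge}_{r,E}$. Each $T_q$ meets every edge of $H$. If $T_q$ and $T_{q^*}$ were disjoint, then $T_q$ and its complement would be a 2-colouring. So they intersect.

Select all routes of $(q^*,b^*)$. For every other entry $(q,b)$, select one route: it goes to an edge at which $f$ picks a vertex of $T_q\cap T_{q^*}$, and then continues through $\mathsf{skip}$ and $\mathsf{pub}$. The routes of $(q^*,b^*)$ take all effects at the hub and at all the $\mathsf{vert}$ states used. The state $\mathsf{priv}_r$ is not used. The state $\mathsf{pub}$ is reached from every entry, so it is left by both exits. Again (∗) holds.

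Now build an $f$-trace that reaches $X$ and then stays in $X$. It takes every edge of $X$ infinitely often. It takes every special edge infinitely often with each gadget $r$ and each selected route for its entry, and uses no other routes. This is possible because $X$ is strongly connected and every route realises the corresponding edge of $S^{\rm alt}$.

Outside the gadgets, every recurring pair has all its effects taken infinitely often, because $X$ is closed and every $r$ is used. Inside the gadgets, the same holds by (∗). So the trace is fair. The automaton states that recur on it are those of $X$, so it is not in $G$. ∎

**Size of the reduction.** Given a 3-CNF formula, let the vertices of $H$ be the literals and one further vertex $o$. Take an edge $\{v,\neg v\}$ for each variable $v$, and an edge $\{\ell_1,\ell_2,\ell_3,o\}$ for each clause. Reading the colour of $o$ as "false" shows that $H$ is 2-colourable iff the formula is satisfiable. As $S$ and $A$ are fixed, $D_H$ has size polynomial in $H$. This proves NP-hardness.

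Satisfiability is NEXPTIME-complete when the formula is given by a circuit that maps an index to the three literals of the corresponding clause (Papadimitriou and Yannakakis 1986; for this form, see Jahanjou, Miles and Viola 2013). A state of $D_H$ consists of a constant amount of control information and at most one edge name or vertex name. An action at $\mathsf{edge}_{r,E}$ names one of at most four positions in $E$; repetitions do not affect Lemmas 3 and 4. So a circuit for the transition relation of $D_H$ can be built in polynomial time from the given circuit. This proves Theorem 4, and with it Theorem 1. ∎

## 6 Related Work and Discussion

**Related work in planning and games.** The closest work is that of Aminof, De Giacomo and Rubin (2020). The separation of the two fairness notions, the reduction to Rabin games and the NEXPTIME upper bound are theirs. Proposition 2 adapts the standard simulation of alternating machines used for reachability goals (Rintanen 2004).

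Banerjee et al. (2023) show that transition fairness adds little cost when a Rabin objective is placed directly on the graph that carries the fairness constraints. Schmuck et al. (2024) note that a product with a goal automaton turns fair edges into groups of edges. They prove that reachability games with arbitrary such groups are NP-complete. In their result the groups are part of the input, whereas here they are dictated by a fixed goal. The first two steps of our gadget, in which the environment picks a constraint and the agent picks one of its members, follow their reduction and that of Emerson and Jutla (1988).

**Related work in verification.** Conditioning fairness on the past, in order to capture probabilistic behaviour, is an old idea (Pnueli and Zuck 1993; Baier and Kwiatkowska 1998; Varacca and Völzer 2006). Our $k$-step fairness is a bounded form of it. That literature concerns the verification of a given system. We know of no earlier procedure that decides, for a given goal, how much history suffices on all planning domains. The congruence $\approx$ is a variant of Büchi's (1962). Reducing a statement about all arenas to a single point of choice is in the spirit of Gimbert and Zielonka (2005).

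**Discussion.** For stutter-invariant goals, Theorem 1 tells a planner exactly when the product construction for stochastic fairness also decides solvability under state-action fairness. In every other stutter-invariant case, no exponential-time algorithm exists unless EXPTIME = NEXPTIME.

For general ω-regular goals, the classification omits depths 2 to 5. The threshold 6 comes from the five steps of the gadget, and we do not claim that it is optimal. Proposition 1 shows that it cannot be lowered to 2 unless EXPTIME = NEXPTIME. The complexity of computing the depth is also open, since the procedure of Theorem 3 is an exhaustive search.

## References

- Aminof, B., De Giacomo, G., and Rubin, S. 2020. Stochastic fairness and language-theoretic fairness in planning in nondeterministic domains. *ICAPS*. arXiv:1912.11203.
- Baier, C., and Kwiatkowska, M. 1998. On the verification of qualitative properties of probabilistic processes under fairness constraints. *Inf. Process. Lett.* 66.
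- Banerjee, T., Majumdar, R., Mallik, K., Schmuck, A.-K., and Soudjani, S. 2023. Fast symbolic algorithms for omega-regular games under strong transition fairness. *TheoretiCS* 2.
- Büchi, J. R. 1962. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*.
- Büchi, J. R., and Landweber, L. H. 1969. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138.
- Chandra, A., Kozen, D., and Stockmeyer, L. 1981. Alternation. *J. ACM* 28.
- Chatterjee, K., de Alfaro, L., and Henzinger, T. A. 2005. The complexity of stochastic Rabin and Streett games. *ICALP*.
- Cimatti, A., Pistore, M., Roveri, M., and Traverso, P. 2003. Weak, strong, and strong cyclic planning via symbolic model checking. *Artif. Intell.* 147.
- Courcoubetis, C., and Yannakakis, M. 1995. The complexity of probabilistic verification. *J. ACM* 42.
- de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University.
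- Emerson, E. A. 1985. Automata, tableaux, and temporal logics. *Logics of Programs*.
- Emerson, E. A., and Jutla, C. S. 1988. The complexity of tree automata and logics of programs. *FOCS*.
- Gimbert, H., and Zielonka, W. 2005. Games where you can play optimally without any memory. *CONCUR*.
- Jahanjou, H., Miles, E., and Viola, E. 2013. Local reductions. arXiv:1311.3171.
- Papadimitriou, C. H., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Inf. Control* 71.
- Peled, D., and Wilke, T. 1997. Stutter-invariant temporal properties are expressible without the next-time operator. *Inf. Process. Lett.* 63.
- Pnueli, A., and Zuck, L. 1993. Probabilistic verification. *Inf. Comput.* 103.
- Rintanen, J. 2004. Complexity of planning with partial observability. *ICAPS*.
- Schmuck, A.-K., Thejaswini, K. S., Sağlam, I., and Nayak, S. P. 2024. Solving two-player games under progress assumptions. *VMCAI*. arXiv:2310.12767.
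- Varacca, D., and Völzer, H. 2006. Temporal logics and model checking for fairly correct systems. *LICS*.
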